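# First-Order Approximation of the Maximal Controlled Invariant Set for Almost Every Regular Control-Affine System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods for controlled invariance return a set containing every set that is invariant with a margin $r$ proportional to the cell size. This guarantee does not bound the distance to the maximal controlled invariant set (CIS). We bound that distance for smooth discrete-time control-affine systems with $n$ states, at least one input, and constraints given by intervals. We assume an invertible state Jacobian and an input matrix of full rank. The results hold for almost every such system, in the sense of prevalence, and almost every dilation of the constraints. We prove that the volume error is $O(r)$, an order that cannot be improved in general. The Hausdorff error is $O(r^\alpha)$ for every $\alpha<1/n$, and the boundary of the maximal CIS has finite upper Minkowski content. As a consequence, a bisection algorithm certifies a volume error $\tau$ using $O(\tau^{1-n})$ cells when $n\ge2$. Without an input, the error and boundary estimates fail on an open set of systems.

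## I. Introduction

The maximal controlled invariant set, or viability kernel, consists of the states from which the constraints of a control system can be respected forever. For nonlinear systems it usually has to be approximated. A safety guarantee requires an inner approximation that is itself invariant, and one wants to know how many safe states this approximation gives up.

For linear systems, invariant inner approximations are well understood [1]. For nonlinear systems, grid, graph and convex programming methods give convergent outer approximations [2]–[4], but inner approximation is in general not computable [5]. The available rates are conditional. Rieger's estimates require a shadowing property [6], and Korda's volume bound contains a term with no general decay rate [7].

Interval methods give inner approximations with a different guarantee. Li and Liu [8] treat switched systems. Brown, Khajenejad, Yong and Martínez [9] treat control-affine systems with a continuum of inputs, and pose the problem of computing the maximal CIS to a guaranteed precision. In both works, the output lies between the maximal CIS and the maximal $r$-robust CIS, with $r$ proportional to the cell size. The gap between these two sets is left unquantified. It can be the whole maximal CIS for every $r>0$.

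In this paper, we show that this gap has volume $O(r)$ for almost every smooth control-affine system and almost every dilation of the constraints. We require only an invertible state Jacobian and a full-rank input matrix. One input suffices in any state dimension, and no controllability, hyperbolicity or shadowing is assumed. We also obtain a polynomial Hausdorff rate, a bound on the size of the boundary, and an algorithm with a certified stopping test. We know of no earlier rate for underactuated nonlinear systems in this generality.

The difficulty comes from singular trajectories, along which the linearized system cannot correct errors. We show that their second variation generically corrects errors on one side. A small change of the dynamics can push all errors to that side, unless two passages through the same region need incompatible pushes. In that case we switch from one passage to the other. Finitely many perturbation directions then suffice, and a covering argument gives the rate.

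Several ingredients have precedents. Second-order openness is classical [10], and generic singular trajectories are studied in other settings in [11], [12]. Our switching step resembles the crossing argument in Mather's graph theorem [13]. To handle overlapping trajectories, we borrow the predimension count used by Zilber for generic functions [14].

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B_r$ for the closed ball of radius $r$ about the origin, and $\oplus$ for the Minkowski sum. An *interval* is a compact axis-parallel box with nonempty interior. Covectors are rows, and $[p]$ is the line spanned by $p$. The distance between finite sequences is the largest distance between corresponding terms.

## II. Preliminaries

We study the system

$$x_{k+1}=f(x_k,u_k)\triangleq f_0(x_k)+G(x_k)u_k,\qquad G=[g_1\ \cdots\ g_m], \tag{1}$$

where $n,m\ge1$ and $f_0,g_i\in C^\infty(\mathbb R^n,\mathbb R^n)$. Let $A(x,u)\triangleq D_xf(x,u)$.

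Fix a finite union of intervals $\Omega\subset\mathbb R^n$ and an interval $\mathcal U\subset\mathbb R^m$. For $\lambda>0$, we obtain $\Omega_\lambda$ and $\mathcal U_\lambda$ by dilating each interval by the factor $\lambda$ about its own midpoint. An *instance* is a pair $\pi=(f,\lambda)$. Near a given instance, we use the distance $|\lambda-\lambda'|+\|f-f'\|_{C^1(\mathcal D)}$, where $\mathcal D$ is a fixed compact convex neighborhood of its constraint set $\Omega_\lambda\times\mathcal U_\lambda$.

**Definition 1.** An instance is *regular* if $A$ is invertible and $G$ has rank $\min(m,n)$ throughout $\Omega_\lambda\times\mathcal U_\lambda$.

This is an open condition. It holds for Euler discretizations, with small step, of control-affine differential equations with linearly independent input fields. The base instances in this section are regular.

### A. Singular Segments

A *segment* of length $\ell$ is a solution $(x_0,\dots,x_\ell;u_0,\dots,u_{\ell-1})$ of (1). It is *admissible* if its states lie in $\Omega_\lambda$ and its inputs in $\mathcal U_\lambda$. It is *strictly admissible* if each state and input lies in the interior of one of the constituent intervals.

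Put $A_k=A(x_k,u_k)$ and $G_k=G(x_k)$. A *variation* is a solution of $\xi_{k+1}=A_k\xi_k+G_k\omega_k$. A *costate* is a nonzero solution of

$$p_k=p_{k+1}A_k,\qquad p_{k+1}G_k=0 .$$

A costate never vanishes, and we set $\nu_k=p_k/|p_k|$. The number $p_k\xi_k$ is constant along every variation. A segment or infinite trajectory is *singular* if it has a costate.

Let $\mathcal E$ map the inputs to $x_\ell$, with $x_0$ fixed. A segment is nonsingular exactly when $D\mathcal E$ is onto. For a costate $p$ and variations with $\xi_0=\xi_0'=0$,

$$p_\ell D^2\mathcal E(\omega,\omega')=\sum_{k<\ell}p_{k+1}D^2f(x_k,u_k)\big[(\xi_k,\omega_k),(\xi'_k,\omega'_k)\big]. \tag{2}$$

**Definition 2.** A strictly admissible segment is a *fold for $p$* if its costates are exactly the nonzero multiples of $p$, and $p_\ell D^2\mathcal E(\omega,\omega)>0$ for some $\omega\in\ker D\mathcal E$.

This condition is open among pairs consisting of a singular segment and a costate. Indeed, the corank of $D\mathcal E$ remains one, so its kernel varies continuously.

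**Definition 3.** A state $x$ is *$N$-qualified* if the following holds for every singular admissible segment from $x$ of length $\ell\le N$, and every choice of intervals of $\Omega_\lambda$ containing $x_1,\dots,x_\ell$. Some variation with $\xi_0=0$ points strictly inward at every face of these intervals, and of $\mathcal U_\lambda$, that the segment touches.

By Gordan's alternative, this fails exactly when, for some such segment and choice, a convex combination of the input gradients of the active constraints vanishes. By compactness, the $N$-qualified states therefore form an open set.

### B. Steering Along Folds

**Lemma 1.** *Let $\gamma$ be a fold for $p$, of length $\ell$, of an instance $\pi_*$, and let $0<\kappa<1$. There is $\eta>0$ with the following property. Let $\pi$ be within $\eta$ of $\pi_*$, and let $\gamma'$ be a segment of $\pi$ within $\eta$ of $\gamma$, ending at $z$. If $|y|\le\eta$ and $\nu_\ell y\ge\kappa|y|$, then an admissible segment of $\pi$ of length $\ell$ joins the first state of $\gamma'$ to $z+y$.*

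*Proof.* Take $\omega$ as in Definition 2 and a complement $V$ of $\ker D\mathcal E$. Let $\Pi$ be the orthogonal projection onto $\operatorname{im}D\mathcal E=\ker\nu_\ell$. For $h\in V$, let $\Psi(a,h)$ be the displacement of the last state of $\gamma'$ when $a\omega+h$ is added to its inputs.

The implicit function theorem solves $\Pi\Psi(a,h)=\Pi y$ for $h=h(a,y)$ near the origin. This solution depends continuously, in the $C^1$ norm, on $(\pi,\gamma')$. Put $\phi(a,y)=\nu_\ell\Psi(a,h(a,y))$, so that $\phi(0,0)=0$.

For $(\pi,\gamma')=(\pi_*,\gamma)$ we have $\partial_y\phi(0,0)=0$ and
$$\phi(a,0)=\tfrac12a^2\nu_\ell D^2\mathcal E(\omega,\omega)+o(a^2).$$
Fix $a_0>0$ so small that $\phi(a_0,0)>0$ and the segments for $0\le a\le a_0$ are strictly admissible. For small $\eta$, admissibility persists and
$$\phi(0,y)\le\kappa|y|\le\nu_\ell y\le\eta<\phi(a_0,y).$$
Hence $\phi(a,y)=\nu_\ell y$ for some $a\in[0,a_0]$, and then $\Psi=y$. ∎

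**Lemma 2.** *Let $\gamma$ be a fold of $\pi_*$ for $p$, from $x^{\rm in}$ to an $N$-qualified state $x$, and let $\nu$ be the normalized last term of $p$. Let $\gamma'$ be an admissible segment from $x$ to $x^{\rm out}$ of length $\ell\le N$. Suppose that it has a costate $p'$ with $\nu'_0\ne\nu$ and ends with a fold for $p'$.*

*Then every instance near $\pi_*$ joins every state near $x^{\rm in}$ to every state near $x^{\rm out}$ by an admissible segment whose length is that of $\gamma$ plus $\ell$.*

*Proof.* Put $y=(\nu-\nu_0')^\top$, so that $\nu y>0>\nu'_0y$. Start a variation along $\gamma'$ at $\xi_0=y$, and let $\omega$ be a large multiple of the input variation from Definition 3. This variation points strictly inward at all touched faces, and $p'_\ell\xi_\ell=p'_0y<0$. Choose $\kappa\in(0,1)$ with $\nu y>\kappa|y|$ and $-\nu'_\ell\xi_\ell>\kappa|\xi_\ell|$.

For small $\sigma>0$, the segment from $x+\sigma y$ with inputs $u'+\sigma\omega$ is strictly admissible and ends at $\tilde x=x^{\rm out}+\sigma\xi_\ell+o(\sigma)$. Thus $\sigma y$ and $x^{\rm out}-\tilde x$ are interior to the sets of displacements that Lemma 1 allows for the two folds.

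Fix such a $\sigma$. For nearby data, use the first fold to reach $x+\sigma y$. Then apply $u'+\sigma\omega$, and use the last fold to reach the target. All the conditions involved are open. ∎

## III. Invariance Approximation Problem

**Definition 4.** For an instance $\pi$ and $r\ge0$, let $K_r^-(\pi)$ be the largest set $X\subseteq\Omega_\lambda$ such that each $x\in X$ has an input $u\in\mathcal U_\lambda$ with $\{f(x,u)\}\oplus\mathcal B_r\subseteq X$.

An *$r$-chain* is an infinite sequence $(x_k,u_k)$ in $\Omega_\lambda\times\mathcal U_\lambda$ with $|x_{k+1}-f(x_k,u_k)|\le r$. Let $K_r^+(\pi)$ be the set of initial states of $r$-chains. The maximal CIS is $K\triangleq K_0^-=K_0^+$.

Thus $K_r^-\subseteq K\subseteq K_r^+$. Limits of $r$-chains are $r$-chains, and upper limits of $r$-robust sets are $r$-robust. Hence the relations $x\in K^\pm_r(\pi)$ are closed in $(x,\pi)$. If $L$ is a Lipschitz constant of $f$ on $\mathcal D$, then reusing the first input gives

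$$\Omega_\lambda\cap(K\oplus\mathcal B_{r/L})\subseteq K_r^+,\qquad \Omega_\lambda\cap(K_r^-\oplus\mathcal B_{r/L})\subseteq K. \tag{3}$$

Our notion of "almost every" is a concrete form of prevalence [15]. List as $h_1,h_2,\dots$ the monomial systems, whose only nonzero component is a monomial in $x$, possibly multiplied by one $u_i$. Take any system $\bar f$ of the form (1), and any $a_j>0$ for which $\sum_ja_jh_j$ converges absolutely in $C^\infty$ on compact sets. Set

$$f_\theta=\bar f+\sum_ja_j\theta_jh_j,\qquad\theta_j\ \text{independent and uniform on }[-1,1].$$

**Definition 5.** A property holds for *almost every regular instance* if, for all such $\bar f$ and $(a_j)$, the pairs $(\theta,\lambda)$ for which $(f_\theta,\lambda)$ is regular and lacks the property form a null set. Here $\lambda$ carries Lebesgue measure.

**Problem 1.** For almost every regular instance, bound the gap between $K_r^-$ and $K_r^+$, and compute a CIS within a prescribed, certified error of $K$.

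**Remark 1.** The $a_j$ may be arbitrarily small. If $\Omega$ is a single interval, an affine change of coordinates turns $(f,\lambda)$ into an instance with the original constraints. The dilation can then be viewed as part of the perturbation of the dynamics.

## IV. Approximation of Controlled Invariant Sets

We first describe the singular trajectories of almost every instance. We then show how to gain a margin by perturbation, and derive the rates and the algorithm.

### A. Singular Trajectories

Call a regular instance *tame* if each infinite singular admissible trajectory contains a fold whose last state is $N$-qualified for all $N$.

**Proposition 1.** *Almost every regular instance is tame.*

*Proof.* See the Appendix. ∎

**Lemma 3.** *For a tame instance, there are integers $N_1\le N_2$ such that:*

1. *every singular admissible segment of length $N_1$ contains a fold;*
2. *every singular admissible segment of length $N_2$ contains a fold ending at an $N_1$-qualified state.*

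*Proof.* If either statement failed for arbitrarily large lengths, a subsequence of counterexamples would converge to an infinite singular admissible trajectory, with costates normalized by $|p_0|=1$. This trajectory contains a fold as required. Since folds and $N_1$-qualification are open conditions, so do the later counterexamples, a contradiction. ∎

### B. Gaining a Margin by Perturbation

**Proposition 2.** *Let $\pi_*=(f_*,\lambda_*)$ be tame. There are a neighborhood $\mathcal V$ of $\pi_*$, constants $c,C,s_0>0$, and finitely many polynomial control-affine maps $v_1,\dots,v_J$ with the following property. If $(f,\lambda)\in\mathcal V$, $0<r\le cs_0$ and $x\in K_r^+(f,\lambda)$, then for some $j$,*

$$x\in K^-_{cs}(f+sv_j,\ \lambda+Cs)\quad\text{for all }s\in[r/c,s_0]. \tag{4}$$

*Proof.* Put $N=N_2+2N_1$. Let $\mathcal T$ be the compact set of admissible segments of $\pi_*$ of length $N$.

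**Step 1: orientation.** A singular $\gamma\in\mathcal T$ contains a fold, so its costate is unique up to scale. Call $\gamma$ *two-sided* if, for one of its costates $p$, it contains a fold for $-p$ that ends no later than a fold for $p$ begins. Call the other singular segments *one-sided*. By openness, the one-sided segments form a compact set $\mathcal O$.

Each $\gamma\in\mathcal O$ contains folds in the time ranges $[0,N_1]$ and $[N-N_1,N]$. Any fold of length at most $N_2$ begins after the first ends, or ends before the second begins, with equality allowed. Hence there is a unique costate $p(\gamma)$ with $|p_0|=1$ such that all folds of length at most $N_2$ are folds for $p(\gamma)$, and none is a fold for $-p(\gamma)$. By openness, $p(\gamma)$ is continuous on $\mathcal O$.

Mark two folds in each $\gamma\in\mathcal O$:

- an *anchor* on $[a',a]\subseteq[0,N_2]$, with $x_a(\gamma)$ being $N_1$-qualified;
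- an *exit* on $[b',b]\subseteq[N_2,N_2+N_1]$.

The same times work for nearby segments. We may thus cover $\mathcal O$ by finitely many compact sets with constant marks. Let $\hat{\mathcal O}$ be their disjoint union.

**Step 2: switching.** For $\gamma,\gamma'\in\hat{\mathcal O}$ and $k\le N-N_1$, call $(\gamma,\gamma',k)$ a *$\rho$-crossing* if
$$|x_a(\gamma)-x_k(\gamma')|\le4\rho,\qquad \nu_a(\gamma)\nu_k(\gamma')^\top\le\tfrac12 ,$$
where $a$ is the mark of $\gamma$. There is $\rho\in(0,1]$ with the following property.

**(S)** Each $\rho$-crossing has an index $k'\le N$ such that every instance within $\rho$ of $\pi_*$ admissibly joins every state within $2\rho$ of $x_{a'}(\gamma)$ to every state within $2\rho$ of $x_{k'}(\gamma')$. The length used is positive and at most $a-a'+N_1$.

Otherwise, counterexamples with $\rho\to0$ would accumulate at a $0$-crossing. Its segment $\gamma'$ contains a fold for $p(\gamma')$ in $[k,k+N_1]$, ending at some time $k'$. Lemma 2, applied to the anchor of $\gamma$ and the part of $\gamma'$ on $[k,k']$, then gives a contradiction. Fix this $\rho$.

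**Step 3: the perturbation.** Let $(\bar x_i,\bar u_i)$ be an $r$-chain of $(f,\lambda)\in\mathcal V$ starting at $x$. By compactness, all its pieces of length $N$ are as close to $\mathcal T$ as we wish once $\mathcal V$ and $s_0$ are small.

Let $\beta\in(0,\rho]$ be a constant chosen below. Call a time $i$ *critical* if the piece starting at $i$ is within $\beta$ of some $\gamma^i\in\hat{\mathcal O}$, and fix this $\gamma^i$. A critical time $i$ is *crossed* if $(\gamma^i,\gamma^j,k)$ is a $\rho$-crossing for some critical time $j$ and some $k$. Here $j$ may be earlier or later than $i$. The remaining critical times are *clear*.

Write $z^i=x_a(\gamma^i)$ and $\nu^i=\nu_a(\gamma^i)$. Take a maximal set $\mathcal I$ of clear times whose points $z^i$ are more than $\rho$ apart. Fix a smooth $\psi:\mathbb R^n\to[0,1]$ equal to $1$ on $\mathcal B_2$ and $0$ outside $\mathcal B_3$. Define

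$$w(x)=-\sum_{i\in\mathcal I}\psi\Big(\frac{x-z^i}{\rho}\Big)(\nu^i)^\top,\qquad v(x,u)=D_xf_*(x,u)\,w(x).$$

The map $v$ is control-affine. At most $7^n$ terms of $w$ are nonzero at any point. Hence, on $\mathcal D$, we have $v=O(1)$ and $Dv=O(1/\rho)$, with constants depending only on $\pi_*$.

Let $j$ be critical and $k\le N-N_1$. If the term $i$ is nonzero at $\bar x_{j+k}$, then $|z^i-x_k(\gamma^j)|\le4\rho$. Since $i$ is clear, $\nu^i\nu_k(\gamma^j)^\top>1/2$. If $j$ is itself clear, then $\bar x_{j+a}$ is within $2\rho$ of some $z^i$ with $i\in\mathcal I$. Therefore

$$\nu_k(\gamma^j)\,w(\bar x_{j+k})\le0,\qquad\text{and}\qquad \nu_a(\gamma^j)\,w(\bar x_{j+a})\le-\tfrac12\ \text{ if $j$ is clear}. \tag{5}$$

**Step 4: returning to the chain.** Put $f_s=f+sv$. We claim that the following holds for suitable $c_1\in(0,1]$, $C_1$, $\beta$, $\mathcal V$ and $s_0$, whenever $r/c_1\le s\le s_0$.

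**(R)** For every $i$, the system $f_s$ can steer every state within $c_1s$ of $\bar x_i$ exactly to some state of the chain, in between $1$ and $N$ steps. All states and inputs stay within $C_1s$ of $\Omega_\lambda$ and $\mathcal U_\lambda$.

First apply the inputs $\bar u_i,\bar u_{i+1},\dots$, and let $\Delta_k$ be the deviation from $\bar x_{i+k}$. Then $|\Delta_k|\le C_0s$ for $k\le N$, where $C_0$ is independent of $\rho,\beta,c_1$. There are three cases.

*(a) The time $i$ is clear.* With $A_k$ and $p$ taken along $\gamma^i$,
$$\Delta_{k+1}=A_k\big(\Delta_k+s\,w(\bar x_{i+k})\big)+s\,O\big(c_1+\beta+\operatorname{dist}((f,\lambda),\pi_*)+s/\rho\big).$$
Multiply by $p_{k+1}$ and sum over $k<b$, noting that $a<b\le N-N_1$. Let $c_0=\frac14\min_{\hat{\mathcal O}}|p_a|$. For small $c_1,\beta,\mathcal V,s_0$, (5) gives $p_b\Delta_b\le-c_0s$.

Hence $-\nu_b\Delta_b\ge\kappa|\Delta_b|$ for a fixed $\kappa\in(0,1)$ depending only on $c_0$, $C_0$ and $\max|p_b|$. Lemma 1 holds with a uniform $\eta$ on the compact family of exits: apply it with $\kappa/2$ at each exit and take a finite subcover. After decreasing $\beta,\mathcal V,s_0$, we can thus modify the inputs on the exit to reach $\bar x_{i+b}$. This fixes $c_1$ and $\beta$.

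*(b) The time $i$ is crossed,* say by $(\gamma^i,\gamma^j,k)$. After $a'$ steps, the state is within $\beta+C_0s\le2\rho$ of $x_{a'}(\gamma^i)$. For small $\mathcal V$ and $s_0$, the instance $(f_s,\lambda)$ is within $\rho$ of $\pi_*$. Property (S) then steers the state to $\bar x_{j+k'}$.

*(c) The time $i$ is not critical.* The piece is then as close as we wish to the compact set of $\gamma\in\mathcal T$ at distance at least $\beta/2$ from $\mathcal O$. It suffices to prove (R) near each such $\gamma$ and take a finite subcover.

If $\gamma$ is nonsingular, the implicit function theorem removes $\Delta_N$ by an input change of size $O(s)$.

Otherwise $\gamma$ is two-sided, with a fold for $-p$ on $[a',a]$ and a fold for $p$ on $[b',b]$, where $a\le b'$. Use Lemma 1 on the first fold to add $-Ms\,\nu_a^\top$ to the state at time $a$, and then resume the inputs of the chain. With $\Phi=A_{b-1}\cdots A_a$, the deviation at time $b$ becomes
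$$-Ms\,\Phi\nu_a^\top+O(s)+o(1)Ms .$$
Here $O(s)$ is independent of $M$, and $o(1)$ becomes small as the neighborhoods and $s_0$ shrink. Since $p_b\Phi\nu_a^\top=|p_a|>0$, for a large fixed $M$ the negative of this deviation lies in a fixed cone $\{\nu_by\ge\kappa|y|\}$. Lemma 1 on the second fold removes it. Outside the two folds, all deviations are $O(s)$. This proves (R).

**Step 5: the invariant set.** Apply the input sequences from (R) with arbitrary additive disturbances of norm at most $2cs$ at each step. For a small constant $c\le c_1$, the disturbed states stay within $c_1s$ of the undisturbed ones. Each run therefore ends within $c_1s$ of a state of the chain, where (R) applies again.

The set $X$ of all states visited by these runs, started from all the balls in (R), is thus $2cs$-robustly controlled invariant for $f_s$. It contains $x$. For a suitable $C$, its states lie in $\Omega_{\lambda+Cs}$ and its inputs in $\mathcal U_{\lambda+Cs}$.

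The map $v$ does not depend on $s$, and it ranges over a bounded subset of $C^1(\mathcal D)$. By the Arzelà–Ascoli and Weierstrass theorems, there are finitely many polynomial control-affine maps $v_j$ such that each possible $v$ is within $c$ of one of them on $\mathcal D$. For that $j$, the set $X$ is $cs$-robust for $f+sv_j$. This proves (4). ∎

### C. Near-Maximal Controlled Invariant Sets

**Theorem 1.** *For almost every regular instance, the following hold as $r\to0$.*

1. $\operatorname{vol}(K_r^+\setminus K_r^-)=O(r)$.
2. *For each $\alpha<1/n$ and all sufficiently small $r$, we have $K_r^+\subseteq K_r^-\oplus\mathcal B_{r^\alpha}$. In particular, if $K\neq\emptyset$, then $K_r^-\ne\emptyset$ for small $r$.*
3. $\operatorname{vol}(\partial K\oplus\mathcal B_r)=O(r)$.
4. *If $\Omega$ is a single interval and $\emptyset\ne K\ne\Omega_\lambda$, then $\operatorname{vol}(K\setminus K_r^-)\ge c'r$ for some $c'>0$ and all small $r$.*

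*The constants depend on the instance.*

*Proof.* By Proposition 1 and separability, countably many of the neighborhoods in Proposition 2 cover almost all regular instances. Fix one of them, $\mathcal V$. By monotonicity in $r$, it suffices to prove 1) and 2) for $r=2^{-i}\le cs_0$.

For any instance $\pi$, let $W_j(\pi,r)$ be the set of $x$ satisfying (4). This relation is closed in $(x,\pi)$, so the exceptional sets below are Borel. For $\pi\in\mathcal V$,
$$K_r^+(\pi)\subseteq\bigcup_{j\le J}W_j(\pi,r).$$

Fix $j$, and consider a line of instances $\pi_\sigma=(f+\sigma v_j,\lambda+C\sigma)$, with $\sigma$ in a compact interval of length at most $s_0$. Such a line moves only $\lambda$ and finitely many $\theta_i$. By Fubini's theorem, a Borel set that is null on all these lines is null. By (4),

$$W_j(\pi_\sigma,r)\subseteq K^-_{r'}(\pi_{\sigma'})\quad\text{if }\ \sigma'-\sigma\ge\max(r,r')/c. \tag{6}$$

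*Proof of 1).* Put $D(\sigma,r)=W_j(\pi_\sigma,r)\setminus K_r^-(\pi_\sigma)$. All these sets lie in one bounded set, of volume $V$ say. By (6), two of them are disjoint whenever the corresponding intervals $[\sigma-r/c,\sigma+r/c]$ are disjoint.

For each $\sigma$ such that $\operatorname{vol}D(\sigma,r)>Mr$ for some $r$, choose one such interval. Vitali's covering lemma gives a disjoint subfamily whose fivefold enlargements cover all these $\sigma$. For this subfamily, $M\sum r\le V$. The set of such $\sigma$ therefore has measure at most $10V/(cM)$.

Letting $M\to\infty$ gives $\operatorname{vol}D(\sigma,r)=O(r)$ for almost every $\sigma$. Apply Fubini's theorem and sum over $j$.

*Proof of 2).* Take a rational $\alpha'\in(\alpha,1/n)$, and cover the bounded set by $O(r^{-n\alpha'})$ cubes of diameter $r^{\alpha'}$. By (6), the values of $\sigma$ for which a given cube meets $W_j(\pi_\sigma,r)$ but not $K_r^-(\pi_\sigma)$ form a set of diameter at most $r/c$.

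The union of these sets has measure $O(r^{1-n\alpha'})$, which is summable over dyadic $r$. By the Borel–Cantelli lemma, for almost every $\sigma$ and all small dyadic $r$, each point of $W_j$ is within $r^{\alpha'}$ of $K_r^-$. Apply Fubini's theorem for each $j$.

*Proof of 3).* By (3), a point within $r/(2L)$ of $\partial K$ lies either in $K_r^+\setminus K_r^-$ or within $r/L$ of $\partial\Omega_\lambda$. Both sets have volume $O(r)$.

*Proof of 4).* By 2), some $K^-_{r_0}$ with $r_0>0$ is nonempty, so $K$ contains a ball. The set $\Omega_\lambda\setminus K$ also contains a ball. Join smaller concentric balls by a cylinder of parallel line segments in $\Omega_\lambda$.

On each segment, the $1$-Lipschitz function $\operatorname{dist}(\cdot,\Omega_\lambda\setminus K)$ falls from at least a fixed positive value to zero. For small $r$, it therefore lies in $(0,r/L)$ on a set of length at least $r/L$. By (3), those points belong to $K\setminus K_r^-$. Integrate over the cross-section of the cylinder. ∎

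Any method whose output lies between $K^-_{O(\varepsilon)}$ and $K$ at cell size $\varepsilon$ inherits the upper bounds. This is the form of the guarantee stated in [9].

### D. Bisection with a Certified Stopping Test

Partition $\Omega_\lambda$ into finitely many intervals with disjoint interiors. The *cells of level $i$* are obtained by halving all their sides $i$ times. Let $\varepsilon_i=2^{-i}\varepsilon_0$ be the largest cell diameter, and let $\mathcal U^i$ be a finite $\varepsilon_i$-net in $\mathcal U_\lambda$.

For a cell $[x]$ of level $i$, let $E([x],u)$ be the cube of half-width $2L\varepsilon_i$ centered at $f(\operatorname{mid}[x],u)$. Below, a collection of cells also stands for its union.

**Algorithm 1** (tolerance $\tau>0$).

1. Set $X\gets\emptyset$, $Y\gets\Omega_\lambda$ and $i\gets0$.
2. While $\operatorname{vol}(Y\setminus X)>\tau$, do the following.
   - Set $i\gets i+1$. Initialize $\mathcal C^-$ and $\mathcal C^+$ to the cells of level $i$ that lie in $Y$ and are not contained in $X$.
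   - Repeatedly delete from $\mathcal C^-$ any cell with no $u\in\mathcal U^i$ such that $E([x],u)\subseteq X\cup\mathcal C^-$.
   - Repeatedly delete from $\mathcal C^+$ any cell with no $u\in\mathcal U^i$ such that $E([x],u)$ meets $X\cup\mathcal C^+$.
   - Set $(X,Y)\gets(X\cup\mathcal C^-,\ X\cup\mathcal C^+)$.
3. Return $X$.

**Theorem 2.** *For every instance, Algorithm 1 maintains a controlled invariant set $X$ with $X\subseteq K\subseteq Y$. For almost every regular instance, it terminates for all $\tau>0$. As $\tau\to0$, it creates $O(\tau^{1-n})$ cells if $n\ge2$, and $O(\log(1/\tau))$ cells if $n=1$.*

*For these instances, the pairs $(x,u)\in X\times\mathcal U_\lambda$ with $f(x,u)\in X$ include all but a volume $O(\tau)$ of the pairs $(x,u)\in K\times\mathcal U_\lambda$ with $f(x,u)\in K$.*

*Proof.* Put $r_i=2L(1+\sqrt n)\varepsilon_i$. For $x\in[x]$ and $|u-u'|\le\varepsilon_i$,
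$$f(x,u)\in E([x],u')\subseteq\{f(x,u)\}\oplus\mathcal B_{r_i}.$$
The first inclusion shows that $X$ stays controlled invariant. By induction on deletions and levels, it also shows that no cell meeting $K$ is lost from $Y$.

The second inclusion shows that no cell meeting $K^-_{r_i}$ is deleted from $\mathcal C^-$. It also shows that every point of the updated $Y$ starts an $r_i$-chain in $Y$. After level $i$ we thus have
$$K^-_{r_i}\subseteq X\subseteq K\subseteq Y\subseteq K^+_{r_i}.$$

Theorem 1 gives $\operatorname{vol}(Y\setminus X)=O(\varepsilon_i)$. The next level therefore creates $O(\varepsilon_i^{1-n})$ cells, and the loop ends with $1/\varepsilon_i=O(1/\tau)$. Summing over the levels gives the count.

Finally, $(x,u)\mapsto(f(x,u),u)$ is a local diffeomorphism near the compact constraint set. Hence the pairs with $x\in K\setminus X$ or $f(x,u)\in K\setminus X$ have volume $O(\tau)$. ∎

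**Remark 2.** The stopping test does not use the constants of Theorem 1. For fixed $n,m$ and almost every regular instance, the number of evaluations of $f$ and of real arithmetic operations is polynomial in $1/\tau$.

## V. Examples and Comparisons

*An input is needed.* Let $m=0$, $\Omega=[0,\frac13]\cup[\frac23,1]$ and $1<\lambda<2$. Take $f(x)=3x$ on the first dilated interval and $f(x)=3x-2$ on the second. For every $C^1$-nearby map, both branches expand and cover $\Omega_\lambda$, so $K$ is a Cantor set.

A nonempty $K_r^-$ would contain a ball, so $K_r^-=\emptyset$ for all $r>0$. Since $K$ is infinite, $\operatorname{vol}(\Omega_\lambda\cap(K\oplus\mathcal B_r))/r\to\infty$. In view of (3), statements 1)–3) of Theorem 1 all fail on an open set of instances.

*The dynamics must be perturbed.* Consider
$$x_1^+=x_1+x_2^2,\qquad x_2^+=x_2+u,$$
with $\Omega=[-1,1]^2$ and $\mathcal U=[-1,1]$. This system is regular for every $\lambda$, and $K=\{x\in\Omega_\lambda:x_1+x_2^2\le\lambda\}$ has nonempty interior. A disturbance can raise $x_1$ by at least $r$ at every step, so $K_r^-=\emptyset$ for all $r>0$. The guarantee of [9] is vacuous here, however the constraints are dilated. The segments of length at least three with $x_2=u=0$ and $|x_1|<\lambda$ are folds, and the perturbation they call for decreases $x_1^+$.

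*The pendulum of [8], [9].* With the parameters and step used in [9],
$$G=(0,\tfrac12\cos x_1)^\top,\qquad\det A=\tfrac56-10^{-4}(98\cos x_1-50u\sin x_1).$$
The model is thus regular whenever the constraints lie within $|x_1|<\pi/2$ and $|u|\le100$. Theorems 1 and 2 apply to almost every small perturbation of such an instance. For the nominal instance itself, the stopping test of Algorithm 1 remains a valid certificate.

## VI. Conclusion

For almost every regular control-affine instance, a robustness margin $r$ costs only $O(r)$ in volume. This turns the margin guarantee of interval methods into an error bound for the maximal CIS itself. Our constants are not explicit, and we do not know whether the Hausdorff exponent $1/n$ is optimal. We leave open the cases of singular state Jacobians, rank-deficient input matrices and continuous time.

## Appendix: Proof of Proposition 1

If $m\ge n$, a regular instance has no singular segment of positive length. We therefore assume $m<n$, so that $G$ is injective.

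### A. Counting Unknowns and Equations

Let $jf(x)\in\mathbb R^d$ list the values and the partial derivatives of order at most two of $f_0,g_1,\dots,g_m$ at $x$. Let $F\subset\mathbb R$ be a countable field.

A *configuration* $(S,E)$ consists of a finite set $S\subset\mathbb R^n$ and a finitely generated extension $E\subset\mathbb R$ of $F$ that contains the coordinates of $x$ and $jf(x)$ for all $x\in S$. Put
$$\delta(S,E)=\operatorname{trdeg}(E/F)-d\,|S| .$$
We say that a subspace belongs to $E$ if it has a basis with entries in $E$.

**Lemma 4.** *Fix $F$. For almost every $\theta$, all configurations of $f_\theta$ have $\delta\ge0$, and only countably many sets $S$ occur with $\delta=0$.*

*Proof.* Let $S=\{y_1,\dots,y_T\}$ and $z=(y_i,jf_\theta(y_i))_{i\le T}$. Then $t=\operatorname{trdeg}(F(z)/F)\le\delta+dT$. Choose a transcendence basis among the coordinates of $z$. Each other coordinate is a simple root of a polynomial over $F$ in that coordinate and the basis. Thus $z$ lies on a $t$-dimensional submanifold of $\mathbb R^{(n+d)T}$ from a fixed countable family.

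By Hermite interpolation, $z$ is a submersion as a function of the distinct points $y_i$ and finitely many $\theta_j$. By the parametric transversality theorem [16] and Fubini's theorem, for almost every $\theta$ the map $(y_i)\mapsto z$ is transverse to all these submanifolds. The preimage of each has dimension $t-dT\le\delta$. It is therefore empty if $\delta<0$ and countable if $\delta=0$. ∎

We use the following counting rule. Extend $E$ to a field $E'$ by *unknowns* of transcendence degree at most $a$. Suppose that $E'$ contains the points of a finite set $S'$ disjoint from $S$, and that the jets at $S'$ satisfy $b$ independent affine equations over $E'$. Adding $S'$ and its jets then changes $\delta$ by at most $a-b$. We call the count *tight* if equality holds.

At a state $x$ with input $u$ in $E'$, we use as jet coordinates $f(x,u)$, $A(x,u)$, $G(x)$, the $Dg_i(x)$, and the second derivatives. Our equations involve only the first three groups. A tight count therefore has two consequences.

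- **(I1)** The unknowns have transcendence degree exactly $a$.
- **(I2)** The entries of the $Dg_i$ and the second derivatives at $S'$ are algebraically independent over the field $E_1$ generated by $E'$ and the matrices $A,G$ at $S'$.

*Step count.* Along a singular trajectory, let $P_k$ be the values at time $k$ of an $e$-dimensional space of costates. Suppose that $x_k\notin S$, and that $x_k$ and $P_k$ belong to $E$. The unknowns $u_k,x_{k+1},P_{k+1}$ number $m+n+e(n-e)$. The equations
$$f(x_k,u_k)=x_{k+1},\qquad P_{k+1}A_k\subseteq P_k,\qquad P_{k+1}G_k=0$$
number $n+e(n-e)+em$. The step thus changes $\delta$ by at most $(1-e)m$. If $x_{k+1}$ already belongs to $E$, the bound decreases by $n$.

*Cycle count.* A *singular cycle* is a singular trajectory of period $T$ in both state and input, with $T$ distinct states and invertible $A_k$. Let $P_k$ be spanned by the initial values of the costates of the tail from time $k$. Then $P_kA_k^{-1}\subseteq P_{k+1}$ and $P_{k+T}=P_k$, so equality holds and the dimension $e\ge1$ is constant. Taking all $x_k,u_k,P_k$ as unknowns gives, over any $F$,

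$$\delta\le(1-e)mT. \tag{7}$$

### B. Two Properties of Almost Every Instance

Let $F_\lambda$ be generated by $\lambda$ and the endpoints of the intervals of $\Omega$ and $\mathcal U$. It contains the coordinates of all faces of $\Omega_\lambda$ and $\mathcal U_\lambda$. Almost every regular instance satisfies the following.

- **(P1)** All configurations over $F_\lambda$ have $\delta\ge0$.
- **(P2)** Every state of an admissible singular cycle is $N$-qualified for all $N$.

Both failure sets are countable unions of projections of $\sigma$-compact sets, so they are Borel and Fubini's theorem applies. For (P1), use Lemma 4 for each $\lambda$.

For (P2), Lemma 4 over $\mathbb Q$ and (7) show that, for almost every $\theta$, only countably many states lie on singular cycles. Fix one of them as the initial state. Each face constraint then reads $\chi_i(\mathbf u)\le\lambda$, where $\chi_i$ is a smooth function of the input sequence and does not depend on $\lambda$.

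Failure of qualification gives active constraints $\chi_i=\lambda$ and weights with $\sum\mu_i=1$ and $\sum\mu_i\nabla\chi_i=0$. Thus $\lambda$ is a critical value of $(\mathbf u,\mu)\mapsto\sum\mu_i\chi_i(\mathbf u)$ on $\{\sum\mu_i=1\}$. There are countably many such functions, so Sard's theorem gives (P2).

From now on, fix a regular instance with (P1) and (P2), and put $F=F_\lambda$. Fix an infinite singular admissible trajectory with costate $p$.

### C. A Tail Is a Cycle or Has Distinct States

Suppose that neither holds. After its first repeated state, the trajectory follows a cycle of distinct states until it first uses a different input. Shifting time, we have $x_T=x_0$, the states $x_1,\dots,x_T$ are distinct, and $u_T\ne u_0$. Let $R\ge T$ be the largest index for which $x_1,\dots,x_R$ are distinct. Then $x_{R+1}\in S\triangleq\{x_1,\dots,x_R\}$.

Put
$$y=x_{T+1}-x_1=G(x_0)(u_T-u_0)\ne0,\qquad e=\dim\operatorname{span}(p_1,p_{T+1}).$$
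Both $p_1$ and $p_{T+1}$ annihilate $y$. Take as unknowns the points of $S$, the inputs $u_0,\dots,u_R$, and the lines $[p_1],\dots,[p_{R+1}]$. Their transcendence degree is at most
$$nR+(m+n-1)(R+1)-t,$$
where $t=2$ if $e=2$, and $t=n$ if $e=1$.

The steps $1,\dots,R$ supply $(2n-1+m)R$ equations. At $x_T=x_0$, the condition $p_1G=0$ supplies $(e-1)m$ more, and $G(u_T-u_0)=y$ supplies another $n-e$. Thus
$$\delta\le(2-e)m+e-1-t.$$
The right side is $-1$ for $e=2$ and $m-n<0$ for $e=1$. This contradicts (P1).

### D. Cycles

Suppose that the trajectory is a singular cycle. By (7) and (P1), $e=1$ and the count is tight. By (I1), no state or input has a coordinate in $F$, so the cycle is strictly admissible. The spaces of initial costate values of longer and longer initial segments decrease, and hence stabilize at $P_0=[p_0]$.

Scale $p$ to have entries in $E_1$. On $n+1$ steps, $D\mathcal E$ has a nonzero kernel vector with entries in $E_1$. Extend the corresponding variation $(\xi,\omega)$ by zero. Since $G$ is injective, $\xi\neq0$.

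Choose a residue class modulo $T$ on which $\xi$ is not identically zero. Let $k_1\le k_2$ be the first and last times in this class with $\xi_k\neq0$. Let $(\xi',\omega')$ be the same variation delayed by $k_2-k_1$.

On a long initial segment, (2) is a linear form over $E_1$ in the quantities of (I2). The tensor $D^2f_0(x_{k_2})$ enters only through
$$p_{k_2+1}D^2f_0(x_{k_2})[\xi_{k_2},\xi_{k_1}],$$
so this linear form is nontrivial. By (I2), its value is nonzero. By polarization, a long initial segment is a fold for $p$ or $-p$. Its last state is qualified by (P2).

### E. Trajectories with Distinct States

Suppose that all states $x_k$ are distinct. Start from the configuration $(\emptyset,F(x_0,[p_0]))$ and add the steps in order, with $e=1$. The integer $\delta\ge0$ never increases, so all steps from some time $k_0$ on are tight.

*Late segments of length $3n$ are folds.* They are strictly admissible by (I1). If such a segment had two independent costates, we could start with $\delta\le n+2(n-2)$ and add $3n$ steps with $e=2$. This would give $\delta<0$.

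The combined count for the segment with $e=1$ is tight. Take a nonzero vector in $\ker D\mathcal E$ with entries in $E_1$. Its variation has some $\xi_k\ne0$, and $D^2f_0(x_k)$ occurs only once in (2). By (I2), the second variation is nonzero.

*Late steps are algebraic.* For $k\ge k_0$, the input $u_k$ is a zero of the rational map
$$u\mapsto p_kA(x_k,u)^{-1}G(x_k).$$
Its Jacobian at $u_k$ has the entries $-p_{k+1}Dg_i(x_k)A_k^{-1}g_l(x_k)$. The vectors $A_k^{-1}g_l(x_k)$ are independent, so the determinant is a nonzero polynomial in the entries of the $Dg_i(x_k)$. By (I2), it does not vanish.

A nondegenerate zero of a square rational system is algebraic over the field of coefficients. Hence $u_k$, $x_{k+1}$ and $[p_{k+1}]$ are algebraic over $F([p_k],jf(x_k))$.

*Late states are qualified.* Among the configurations whose field contains $x_{k_0}$ and $[p_{k_0}]$, choose one with minimal $\delta$. Add the steps $k_0,k_0+1,\dots$ to it. No step increases $\delta$: use the step count if $x_k\notin S$, and algebraicity if $x_k\in S$.

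For every large $k$, we thus obtain a configuration $(S,E)$ of minimal $\delta$ such that $x_k$ belongs to $E$ but not to $S$. No extension of it can have smaller $\delta$.

Let $(x'_i,u'_i)$ be a singular admissible segment of length $\ell$ with $x_0'=x_k$. Its states are distinct and lie outside $S$. Otherwise, we could adjoin its initial costate line, raising $\delta$ by at most $n-1$, and add steps until the first one that lands on a state already used. That step lowers $\delta$ by at least $n$, contradicting minimality.

Suppose that this segment violates Definition 3. Then there are rows $\mu_i,\zeta_i$, not all zero, such that
$$\sum_{i=1}^{\ell}\mu_i\xi_i+\sum_{i=0}^{\ell-1}\zeta_i\omega_i=0$$
for all variations with $\xi_0=0$. An entry of $\mu_i$ or $\zeta_i$ can be nonzero only if the corresponding coordinate of $x'_i$ or $u'_i$ lies in $F$. Hence $(x_i',\mu_i)$ contributes at most $n$ unknowns, and $(u_i',\zeta_i)$ at most $m$.

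Put $q_\ell=\mu_\ell$ and $q_i=q_{i+1}A'_i+\mu_i$ for $1\le i<\ell$. The identity above is equivalent to $q_{i+1}G'_i=-\zeta_i$ for all $i<\ell$. In particular, some $\mu_i$ is nonzero. Shorten the segment so that $\mu_\ell\neq0$, and scale one nonzero entry of $\mu_\ell$ to $\pm1$. This removes one unknown.

Let $j\ge0$ be the least index for which $q_{j+1},\dots,q_\ell$ are all nonzero. Add the points $x'_j,\dots,x'_{\ell-1}$ to $S$, and count as follows.

- For $j\le i<\ell$, the $m+n$ unknowns $(u_i',\zeta_i)$ and $(x'_{i+1},\mu_{i+1})$ are matched by the equations $f(x'_i,u'_i)=x'_{i+1}$ and $q_{i+1}G'_i=-\zeta_i$.
- For $j<i<\ell$, the $n$ unknowns $q_i$ are matched by $q_{i+1}A'_i=q_i-\mu_i$.
- If $j=0$, then $x_0'$ already belongs to $E$. If $j>0$, then $q_j=0$, and the $n$ unknowns $(x'_j,\mu_j)$ are matched by $q_{j+1}A'_j=-\mu_j$.

Because of the normalization, $\delta$ decreases by at least one. This contradicts minimality, so $x_k$ is $N$-qualified for all $N$. It is the last state of a fold of length $3n$.

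Parts C, D and E together show that the instance is tame. ∎

## References

[1] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] P. Saint-Pierre, "Approximation of the viability kernel," *Appl. Math. Optim.*, vol. 29, 1994.

[3] B. Decardi-Nelson and J. Liu, "Computing robust control invariant sets of constrained nonlinear systems: A graph algorithm approach," arXiv:2009.13581.

[4] M. Korda, D. Henrion and C. N. Jones, "Convex computation of the maximum controlled invariant set for polynomial control systems," arXiv:1303.6469.

[5] P. Collins, "Optimal semicomputable approximations to reachable and invariant sets," CWI Report MAS-R0603, 2006.

[6] J. Rieger, "Shadowing and the viability kernel algorithm," *Appl. Math. Optim.*, vol. 60, 2009.

[7] M. Korda, "Computing controlled invariant sets from data using convex optimization," arXiv:1912.03256.

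[8] Y. Li and J. Liu, "Invariance control synthesis for switched nonlinear systems: An interval analysis approach," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[9] S. Brown, M. Khajenejad, S. Z. Yong and S. Martínez, "Computing controlled invariant sets of nonlinear control-affine systems," arXiv:2304.11757.

[10] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[11] Y. Chitour, F. Jean and E. Trélat, "Singular trajectories of control-affine systems," *SIAM J. Control Optim.*, vol. 47, 2008.

[12] J. Bochi and N. Gourmelon, "Universal regular control for generic semilinear systems," arXiv:1201.1672.

[13] J. N. Mather, "Action minimizing invariant measures for positive definite Lagrangian systems," *Math. Z.*, vol. 207, 1991.

[14] B. Zilber, "A theory of a generic function with derivations," in *Logic and Algebra*, Contemp. Math., vol. 302, 2002.

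[15] B. R. Hunt, T. Sauer and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[16] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.
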